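\documentclass{amsproc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal U}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cp}{\operatorname{cap}}

\begin{document}
\title[Uniqueness of optimal pairs for the two-phase membrane]
{Uniqueness and Non-uniqueness of Optimal Pairs for the Two-Phase Membrane Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of steering a two-phase membrane towards a target $z$ with control cost $\lambda>0$. If the boundary datum changes sign, then for every $\lambda$ some smooth target has more than one optimal control. Suppose, however, that the uncontrolled state $u_0$ has no singular free boundary point and no critical zero on the fixed boundary; branch points are allowed. We prove that if $\|z-u_0\|_{L^\infty}\le\kappa\min\{\lambda,\lambda^{1+n/2}\}$ for a small constant $\kappa$, then the optimal control is unique and Lipschitz, and the cost grows quadratically on the whole admissible set. Moreover, the optimal pairs of the regularized problems converge in $L^2\times H^1$ at the rate $\sqrt\eps$, which is attained in a one-dimensional example. The condition on $u_0$ cannot be omitted. For constant coefficients, smooth boundary data and $2\le n\le4$, it holds after adding almost any constant to the boundary datum.
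\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Notation}
The following notation and assumptions are fixed.
\begin{itemize}
\item $\Omega\subset\mathbb R^n$ is a bounded connected open set with smooth boundary, and $d(x)=\operatorname{dist}(x,\partial\Omega)$.
\item $f_\pm$ are Lipschitz functions with $f_\pm\ge m>0$, and $F=f_++f_-$.
\item $g\in W^{2,s}(\Omega)$ for some finite $s>\max\{n,2\}$.
\item $\chi_D$ is the characteristic function of $D$, and $t^\pm=\max(\pm t,0)$.
\item $\chi\in C^\infty(\mathbb R)$ satisfies $\chi=0$ on $(-\infty,-1]$, $\chi'>0$ on $(-1,1)$ and $\chi(t)+\chi(-t)=1$.
\item $\|\cdot\|_r$ is the norm of $L^r(\Omega)$. Integrals are over $\Omega$ unless indicated.
\item $\U_r=\{\phi\in W^{1,\infty}(\Omega):\|\phi\|_\infty\le r,\ \|\nabla\phi\|_\infty\le r\}$.
\item Constants depend only on $\Omega,f_\pm,g,\chi$ unless stated otherwise.
\end{itemize}

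\medskip
Control problems with a free boundary are in general nonconvex. An optimality system then does not tell whether one of its solutions is optimal, and a compactness argument does not tell which minimizer a regularization selects, or how fast. We address these questions for the two-phase membrane.

For the one-phase obstacle problem, Mignot \cite{Mi} obtained global optimality for targets below the obstacle. Ahmad Ali, Deckelnick and Hinze \cite{ADH} showed that a stationary point is the unique global minimizer if its multipliers obey certain one-sided bounds; in particular the adjoint state has to be bounded below by a multiple of the gap between state and obstacle. Second-order conditions are studied in \cite{CW}, and convergence rates for smoothing methods in \cite{SW}.

The two-phase equation can be written as a variational inequality of the second kind. For these, directional derivatives and stationarity conditions were obtained under structural assumptions in \cite{DM,CM}. The surface term in our adjoint equation goes back to \cite{CM}. Meyer and Weymuth \cite[Theorem 5.3]{MW} proved local quadratic growth, assuming a sign condition on the multipliers and that the state has no zero with nonvanishing gradient. In the opposite direction, Pighin \cite{Pi} found semilinear problems with several minimizers. Christof and Hafemeyer \cite{CH} showed that this occurs for non-affine, weakly continuous control-to-state maps when both a desired state and a desired control may be chosen.

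We consider the problem of Bozorgnia and Kungurtsev \cite{BK}. For a control in
$U_{ad}=\{\phi\in L^2(\Omega):-f_-\le\phi\le f_+\}$, the state $u=T(\phi)$ solves
\begin{equation}\label{state}
\begin{cases}
\Delta u=(f_+-\phi)\chi_{\{u>0\}}-(f_-+\phi)\chi_{\{u<0\}}&\text{in }\Omega,\\
u=g&\text{on }\partial\Omega.
\end{cases}
\end{equation}
\textbf{Problem $(P)$.} Given $z\in L^2(\Omega)$ and $\lambda>0$, minimize over $U_{ad}$
\[
J(\phi)=\tfrac12\|T(\phi)-z\|_2^2+\tfrac\lambda2\|\phi\|_2^2 .
\]
Replacing $\chi_{\{\pm u>0\}}$ by $\chi(\pm u/\eps)$ defines $T^\eps$, $J^\eps$ and \textbf{Problem $(P^\eps)$}. The value $\eps=0$ refers to $T$, $J$ and $(P)$. Theorem 4.5 of \cite{BK} states that optimal pairs $(\phi^\eps,u^\eps)$ of $(P^\eps)$ converge in $L^2\times H^1$, along a subsequence, to an optimal pair $(\phi^*,u^*)$ of $(P)$. That paper also asserts that the optimal pair is unique.

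We first show that uniqueness requires a restriction. If $g$ changes sign on $\partial\Omega$, it fails for every $\lambda$, for some target with $\|z\|_\infty\le C(1+\lambda)$.

Our main result is Theorem \ref{main}. It assumes that $u_0=T(0)$ satisfies condition (R) of Section \ref{secR}, which excludes singular free boundary points and critical zeros on $\partial\Omega$. It also assumes $\|z-u_0\|_\infty\le\kappa\min\{\lambda,\lambda^{1+n/2}\}$, which is true for any bounded target once $\lambda$ is large. Then $(P)$, and $(P^\eps)$ for small $\eps$, have exactly one optimal pair, and
\begin{gather*}
J(\psi)\ge J(\phi^*)+\tfrac\lambda4\|\psi-\phi^*\|_2^2\quad\text{for all }\psi\in U_{ad},\\
\|\phi^\eps-\phi^*\|_2+\|u^\eps-u^*\|_{H^1}\le C\sqrt\eps .
\end{gather*}
In contrast to the criteria in \cite{ADH,MW}, the hypotheses involve only the data. They impose no sign on the adjoint state, and they allow transversal interfaces, zero sets with interior, and branch points. At branch points the free boundary need not be better than $C^1$ \cite{SUW2}, so we work with estimates for the linearized equation that use no parametrization of the free boundary.

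Section 2 collects preliminary facts and discusses (R). Section 3 contains the non-uniqueness results. In Section 4 we prove a second-order remainder estimate for $T^\eps$, uniform in $\eps$, and deduce the main theorem.

\section{Background and Problem Setting}

\subsection{The state equation and its regularization}
For $\eps>0$ the state $u=T^\eps(\phi)$ solves
\[
-\Delta u+\beta(u)=\phi,\qquad \beta(t)=\beta(x,t)=F(x)\chi(t/\eps)-f_-(x).
\]
Primes on $\beta$ denote derivatives in $t$. For every $\eps\ge0$ the state exists and is the unique minimizer of a strictly convex energy; see \cite{BK}. If $\eps=0$, then $\Delta u+\phi$ lies in $[-f_-,f_+]$ and equals $\pm f_\pm$ on $\{\pm u>0\}$. Hence, for every $\eps\ge0$, the states $u=T^\eps(\phi)$ and $v=T^\eps(\psi)$ satisfy
\begin{equation}\label{mono}
(\Delta u+\phi-\Delta v-\psi)(u-v)\ge0\quad\text{a.e.}
\end{equation}
The next lemma is standard.

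\begin{lemma}\label{basic}
For $\eps\ge0$ and $\phi,\psi\in U_{ad}$ we have $\|T^\eps(\phi)\|_{W^{2,s}}\le C$ and
\begin{gather*}
\|T^\eps(\phi)-T^\eps(\psi)\|_{H^1}\le C\|\phi-\psi\|_{H^{-1}},\qquad
\|T^\eps(\phi)-T^\eps(\psi)\|_\infty\le C\|\phi-\psi\|_\infty,\\
\|T^\eps(\phi)-T(\phi)\|_\infty\le\eps,\qquad
\|T^\eps(\phi)-T(\phi)\|_{H^1}\le C\sqrt\eps .
\end{gather*}
If $\phi_k\in U_{ad}$, $\phi_k\rightharpoonup\phi$ in $L^2$ and $\eps_k\to0$, then $T^\eps(\phi_k)\to T^\eps(\phi)$ and $T^{\eps_k}(\phi_k)\to T(\phi)$ in $C^1(\overline\Omega)$.
\end{lemma}
\begin{proof}
The Laplacian of a state is bounded by $F$, which gives the $W^{2,s}$ bound. The next two bounds follow from \eqref{mono} by testing with $u-v$ and with $(\pm(u-v)-\|\phi-\psi\|_\infty\omega)^+$, where $\omega\in H_0^1(\Omega)$ and $-\Delta\omega=1$.

Let $u=T(\phi)$ and $w=T^\eps(\phi)-u$. Where $w>\eps$, either $T^\eps(\phi)>\eps$ or $u<0$, and in both cases $\Delta w\ge0$. So $w\le\eps$, and likewise $w\ge-\eps$. Then $\|\nabla w\|_2^2=-\int w\Delta w\le C\eps$. The last assertion follows from the compact embeddings $L^2\subset H^{-1}$ and $W^{2,s}\subset C^1(\overline\Omega)$.
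\end{proof}

In particular, the direct method gives an optimal pair for every $\eps\ge0$.

\subsection{The uncontrolled membrane}\label{secR}
For a state $u$ put
\[
Z(u)=\{x\in\overline\Omega:u=|\nabla u|=0\},\qquad
\Gamma''(u)=\{x\in\Omega:u=0,\ \nabla u\ne0\}.
\]
A blow-up of $u$ at $x_0\in Z(u)\cap\Omega$ is a $C^1_{\rm loc}$ limit of $u(x_0+r_kx)/r_k^2$ with $r_k\downarrow0$. Our condition on $u_0=T(0)$ is the following.

\medskip\noindent
\textbf{(R)} \emph{$Z(u_0)\subset\Omega$, and at each point of $Z(u_0)$ some blow-up of $u_0$ has the form}
\begin{equation}\label{model}
a\,((x\cdot e)^+)^2-b\,((x\cdot e)^-)^2,\qquad a,b\ge0,\quad |e|=1 .
\end{equation}

This includes branch points ($a,b>0$), regular one-phase points, and interior points of $\{u_0=0\}$. We call the other points of $Z(u_0)\cap\Omega$ singular. For constant $f_\pm$, blow-ups exist, and each is either of the form \eqref{model} or a homogeneous quadratic polynomial $P$ with $\pm P\ge0$ and $\Delta P=\pm f_\pm$; see \cite{SUW1} and \cite[Chapter 3]{PSU}.

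To see that (R) is typical in low dimensions we use \cite[Theorem 1.1]{FRS} (see \cite{Mo} for the plane). Let $2\le n\le4$, and let $v_t\ge0$ solve $\Delta v_t=\chi_{\{v_t>0\}}$ in a ball $B$, with $t\mapsto v_t\in C(\overline B)$ continuous and nondecreasing on an open interval. Suppose that for each $t$ and each compact $K\subset\partial B\cap\{v_t>0\}$ there is $c>0$ with $v_{t'}-v_t\ge c(t'-t)$ on $K$ for all $t'>t$. That theorem says that, for almost every $t$, the function $v_t$ has no singular point in $B$.

\begin{proposition}\label{generic}
Let $2\le n\le4$, let $f_\pm$ be constant and let $g\in C^\infty(\overline\Omega)$. Then \textup{(R)} holds for the boundary datum $g+t$ for almost every $t\in\mathbb R$.
\end{proposition}
\begin{proof}
Let $u_t$ be the uncontrolled state with datum $g+t$. Sard's theorem for $g|_{\partial\Omega}$ gives $Z(u_t)\subset\Omega$ for almost every $t$.

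For $t'>t$, comparison shows that $w=(u_{t'}-u_t)/(t'-t)$ takes values in $[0,1]$. It is harmonic in $\{u_t>0\}$ and equals $1$ on $\partial\Omega$. Since $u_t$ is subharmonic where it is positive, each component of $\{u_t>0\}$ contains a set $\Omega\cap B_\rho(y)$ with $y\in\partial\Omega$. There $w$ dominates the harmonic measure of $\partial\Omega\cap B_\rho(y)$. By Harnack's inequality, $w$ has a positive lower bound independent of $t'$ on each compact subset of $\{u_t>0\}$.

Let $x_0$ be singular for $u_{t_0}$, say with a nonnegative blow-up. For a suitable small $r$ and all $t$ near $t_0$, we have $\inf_{B_{2r}(x_0)}u_t>-f_-r^2/(2n)$. On the other hand, $u_t(y)<0$ implies $\inf_{B_r(y)}u_t\le-f_-r^2/(2n)$, by the minimum principle for $u_t+f_-|x-y|^2/(2n)$ in $B_r(y)\cap\{u_t<0\}$. Hence $u_t\ge0$ in $B_r(x_0)$, and the quoted theorem applies there to $u_t/f_+$. A nonpositive blow-up is treated with $-u_{-t}/f_-$. Countably many such neighbourhoods of points $(x_0,t_0)$ cover all singular pairs $(x,t)$, and the claim follows.
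\end{proof}

\subsection{A gradient bound at zeros}
We recall a theorem of Caffarelli, Jerison and Kenig \cite{CJK}; see also \cite[Chapter 2]{PSU}. If $n\ge2$ and $w_1,w_2\ge0$ are continuous in $B_1$, with $w_1w_2=0$ and $\Delta w_i\ge-1$, then for $0<r\le\frac12$
\begin{equation}\label{cjk}
\frac1{r^4}\prod_{i=1}^2\int_{B_r}\frac{|\nabla w_i|^2}{|x|^{n-2}}
\le C_n\Big(1+\int_{B_1}(w_1^2+w_2^2)\Big)^2 .
\end{equation}
The following use of such formulas comes from the $C^{1,1}$ estimates of Uraltseva \cite{Ur} and Shahgholian \cite{Sh}.

\begin{lemma}\label{zero}
Let $B=B_\rho(x_0)$, $0\le V\in L^\infty(B)$ and $w\in C^1(B)\cap H^2_{\rm loc}(B)$. If $w(x_0)=0$, then
\[
|\nabla w(x_0)|\le C_n\big(\rho^{-1}\|w\|_{L^\infty(B)}+\rho\,\|{-\Delta w}+Vw\|_{L^\infty(B)}\big).
\]
\end{lemma}
\begin{proof}
By scaling assume $B=B_1$, $|w|\le1$ and $|{-\Delta w}+Vw|\le1$. Kato's inequality gives $\Delta w^\pm\ge-1$. For the pair $w^\pm$, the left side of \eqref{cjk} tends to $c_n|\nabla w(0)|^4$ as $r\to0$, with $c_n>0$. If $n=1$, add a dummy variable.
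\end{proof}

\section{Non-uniqueness of Minimizers}

We begin with targets that may be far from $u_0$. As in \cite{CH}, the argument is of Chebyshev-set type, but here only the desired state varies.

\begin{theorem}\label{far}
Suppose that $g$ changes sign on $\partial\Omega$. For every $\lambda>0$ there is $z\in C^\infty(\overline\Omega)$ with $\|z\|_\infty\le C(1+\lambda)$ for which $(P)$ has two optimal pairs with different states.
\end{theorem}
\begin{proof}
The set $\mathcal S=T(U_{ad})$ is compact in $L^2$. We claim that it is not convex. The harmonic extension $\bar g$ of $g$ is the state of $f_+\chi_{\{\bar g>0\}}-f_-\chi_{\{\bar g<0\}}$. The state $u_1=T(f_+)$ satisfies $\Delta u_1=-F\chi_{\{u_1<0\}}\not\equiv0$, so $u_1>\bar g$ in $\Omega$. Since $\bar g$ changes sign, there is a closed ball $B\subset\Omega$ on which $\bar g<0<u_1$. For small $t>0$, the state $u_2=T(f_+-t\chi_B)$ is positive on $B$, so $\Delta u_2=t$ there. For small $\alpha>0$, the function $v=(1-\alpha)\bar g+\alpha u_2$ then has $v<0$ and $\Delta v>0$ on $B$. States are superharmonic where they are negative, so $v\notin\mathcal S$.

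Let $\pi$ be the orthogonal projection onto the span $Y$ of the first $k$ Dirichlet eigenfunctions. By compactness, $\pi v\notin\pi\mathcal S$ for $k$ large. As $\pi\mathcal S$ is closed, the relative interior of its convex hull contains a point $y_0\notin\pi\mathcal S$. These choices do not depend on $\lambda$. The function
\[
G(y)=\min\big\{\tfrac12\|T(\phi)\|_2^2+\tfrac\lambda2\|\phi\|_2^2:\ \phi\in U_{ad},\ \pi T(\phi)=y\big\}
\]
is lower semicontinuous on $\pi\mathcal S$, with values in $[0,C(1+\lambda)]$. Its convex envelope $\widehat G$ therefore has a subgradient $z\in Y$ at $y_0$ with $\|z\|_\infty\le C(1+\lambda)$.

By Carath\'eodory's theorem and compactness, $y_0=\sum t_iy_i$ and $\widehat G(y_0)=\sum t_iG(y_i)$, where $y_i\in\pi\mathcal S$, $t_i>0$ and $\sum t_i=1$. Each $y_i$ then minimizes $G(y)-\int zy$, and at least two of them differ. Since $\int zT(\phi)=\int z\,\pi T(\phi)$, the controls that realize $G(y_i)$ minimize $J$.
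\end{proof}

At singular points, uniqueness can fail for targets arbitrarily close to $u_0$. Below, $\cp$ denotes the $H_0^1(\Omega)$-capacity.

\begin{theorem}\label{near}
Let $f_+$ be constant, and let $D\Subset\Omega$ be open with $u_0\ge0$ in $D$ and $u_0>0$ on $\partial D$. Suppose that $N=D\cap\{u_0=0\}$ is nonempty and has measure zero, and that $n\le3$ or $\cp N>0$. Then for all $\lambda,\rho>0$ there is $z$ with $\|z-u_0\|_\infty<\rho$ for which $(P)$ has more than one optimal control.
\end{theorem}
\begin{proof}
In $D$ we have $\Delta u_0=f_+$, so $u_0$ is smooth there. Take $\eta\in C_c^\infty(D)$ with $0\le\eta\le1$ and $\eta=1$ on an open set $D'\supset N$. For small $\tau>0$, let $(a_\alpha,b_\alpha)$, $0\le\alpha\le2$, be the polygonal path through $(0,0)$, $(\tau,0)$, $(0,\tau)$ at $\alpha=0,1,2$. Put
\[
u_\alpha=u_0+\eta(a_\alpha-b_\alpha u_0),\qquad
\phi_\alpha=-\Delta(u_\alpha-u_0),\qquad
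z_\alpha=u_\alpha-\lambda\Delta\phi_\alpha .
\]
Fix $\tau<1$ so small that $\|\phi_\alpha\|_\infty<m$ and $\|z_\alpha-u_0\|_\infty<\rho$ for all $\alpha$. Since $u_\alpha>0$ a.e.\ in $D$, we have $u_\alpha=T(\phi_\alpha)$.

For $\psi\in U_{ad}$ and $v=T(\psi)$, the function $\nu=f_+-\psi-\Delta v$ is nonnegative and vanishes on $\{v>0\}$. In $D$ we have $-\Delta(v-u_\alpha)=\psi-\phi_\alpha+\nu$. Expanding the squares and integrating by parts gives, for the target $z_\alpha$,
\begin{equation}\label{exact}
J(\psi)-J(\phi_\alpha)=\tfrac12\|v-u_\alpha\|_2^2+\tfrac\lambda2\|\psi-\phi_\alpha\|_2^2-\lambda\int_D\phi_\alpha\nu .
\end{equation}

Suppose that each $z_\alpha$ has a unique optimal pair $(\hat\phi_\alpha,\hat u_\alpha)$. Weak limits of optimal controls are optimal for the limit target. So $\hat\phi_\alpha$ is weakly continuous in $\alpha$, and $\hat u_\alpha$ is continuous in $C(\overline\Omega)$. The set $A=\{\alpha:\hat\phi_\alpha=\phi_\alpha\}$ is thus closed, and it contains $0$.

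Let $\alpha_0\in A$ with $\alpha_0<2$, and let $\alpha$ be close to $\alpha_0$. If $\alpha_0>0$, then $\hat u_\alpha>0$ on $\overline D$. If $\alpha_0=0$, then $\hat u_\alpha>0$ on $\overline D\setminus D'$ and $\phi_\alpha=0$ in $D'$. In both cases the last term of \eqref{exact} vanishes for $\psi=\hat\phi_\alpha$, which forces $\alpha\in A$. Hence $2\in A$.

Now take $\alpha=2$ and $\psi=\phi_2+t\Delta\eta$ with $t>0$ small. Then $\|v-u_2\|_\infty=O(t)$, so $v>0$ on $\overline D\setminus D'$, and $v\ge0$ in $D$ by the minimum principle. Let $y=v-u_2+t\eta\in H_0^1(\Omega)$. In $D$ we have $-\Delta y=\nu$, and $y\le t$ where $\nu\neq0$. Outside $D$ we have $y\Delta y\ge0$ by \eqref{mono}. Also $y\ge t/2$ on $N_t=D'\cap\{u_0<t/2\}$. Therefore
\[
\frac{t^2}4\cp N_t\le\int|\nabla y|^2\le t\int_D\nu .
\]
The set $N_t$ contains $N$ and a ball of radius comparable to $\sqrt t$. If $n\le3$, the embedding $H_0^1\subset L^4$ gives $\cp N_t\ge c\,t^{n/4}$ with $c>0$ independent of $t$. Thus $t^{-1}\cp N_t\to\infty$ under either hypothesis. Since $\phi_2=\tau f_+$ in $D'$, \eqref{exact} yields
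\[
J(\psi)-J(\phi_2)\le O(t^2)-\tfrac14\lambda\tau f_+\,t\cp N_t<0
\]
for small $t$. This contradicts $2\in A$.
\end{proof}

\begin{remark}
For $n=2,3$ these hypotheses occur with sign-changing data. Let $f_\pm$ be constant, $c=f_+/(2n)$ and $P=c|x|^2+x_1^3-3x_1x_2^2$. Then $\Delta P=f_+$, the origin is an isolated zero, and $P>0$ on the open segment from $0$ to $-ce_1$. At $-ce_1$ we have $P=0$ and $\nabla P\ne0$. Near this point, replace $P$ on $\{P<0\}$ by the Cauchy--Kovalevskaya solution of $\Delta u=-f_-$ with the same Cauchy data on $\{P=0\}$. The result is an uncontrolled state on a thin smooth neighbourhood $\Omega$ of the closed segment. In any dimension, an example with $g>0$ and $\cp N>0$ is the solution of $\Delta u=f_+$ near a sphere with zero Cauchy data on that sphere.
\end{remark}

\section{Approximation of the State Equation and Uniqueness}

Throughout this section we assume (R).

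\subsection{Uniform estimates for $T^\eps$}
Let $\eps>0$, $\phi\in U_{ad}$ and $u=T^\eps(\phi)$. Put $V=\beta'(u)\ge0$ and $L=-\Delta+V$, and let $S=S^\eps_\phi$ be the inverse of $L$ with zero boundary values. This operator is self-adjoint and order preserving, and it maps $L^\infty$ into $W^{2,r}$ for every $r<\infty$. By the implicit function theorem, $T^\eps$ is smooth from $L^\infty$ to $W^{2,s}$, with
\begin{equation}\label{deriv}
DT^\eps(\phi)h=Sh,\qquad D^2T^\eps(\phi)[h,h]=-S\big(\beta''(u)(Sh)^2\big).
\end{equation}
We also set
\[
q=S1,\qquad E=\{x\in\Omega:|u|\le\eps\},\qquad
\ell=\big(|\nabla u|^2+\eps^2\chi'(u/\eps)^2\big)^{1/2}.
\]
Both $V$ and $\beta''(u)$ vanish outside $E$. The maximum principle gives
\begin{equation}\label{qd}
0<q\le Cd,\qquad |S\zeta|\le\|\zeta\|_\infty\,q\quad\text{in }\Omega.
\end{equation}
If $\phi$ is Lipschitz, then $u\in W^{3,r}_{\rm loc}$ for every $r<\infty$. Differentiating the equation in a unit direction $e$ gives
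\begin{equation}\label{Lde}
|L\partial_eu|\le|\nabla\phi|+C_f,\qquad C_f=\max_\pm\|\nabla f_\pm\|_\infty .
\end{equation}

Condition (R) enters only through the next lemma. Its proof adapts the directional monotonicity argument of \cite{SUW2} and \cite[Chapter 4]{PSU}.

\begin{lemma}\label{barrier}
There is $0<\delta\le\min\{1,m/4\}$ with the following property. If $\phi$ is Lipschitz and
\begin{equation}\label{small}
0<\eps\le\delta,\qquad\|\phi\|_\infty\le\delta,\qquad S|\nabla\phi|\le\delta q,
\end{equation}
then $q\le Cd\,\ell$ on $E$.
\end{lemma}
\begin{proof}
Choose $0<\sigma<\tau<1$ with $\|F\|_\infty\chi(-\sigma)\le m/4$ and $\|F\|_\infty(1-\tau)\sup\chi'\le m/4$. Let $H=\max\{|u|,\sigma\eps\}-\tau\eps$. Kato's inequality gives
\[
L(-H)\ge\chi_{\{|u|>\sigma\eps\}}\operatorname{sgn}(u)\,(\beta(u)-\phi)-VH .
\]
Where $|u|\le\sigma\eps$, the right side is $(\tau-\sigma)F\chi'(u/\eps)$, which has a positive lower bound. Elsewhere $\operatorname{sgn}(u)\beta(u)\ge3m/4$, $|\phi|\le m/4$ and $VH\le m/4$. So there is a constant $c_0>0$, independent of $\delta$, with
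\begin{equation}\label{H}
L(-H)\ge c_0,\qquad -|u|\le-H\le C\eps\chi'(u/\eps).
\end{equation}
The last inequality holds because $-H\le\eps\chi_{\{|u|<\tau\eps\}}$.

Let $x_0\in Z(u_0)$ and $\gamma=c_0/(48n)$. A function $P$ of the form \eqref{model} satisfies $\partial_eP\ge|P|$ in $B_1$. By (R) we can therefore choose $e$ and $r$ such that $B=B_r(x_0)\Subset\Omega$, $rC_f\le c_0/4$ and
\[
r\partial_eu_0-|u_0|\ge-\gamma r^2\quad\text{in }B.
\]
Using \eqref{qd}, fix $0<\mu\le c_0/4$, independent of $\eps$ and $\phi$, with $\mu q\le\gamma r^2$. Using Lemma \ref{basic}, take $\delta$ so small that $r\delta\le\mu/2$ and $r|\nabla(u-u_0)|+|u-u_0|\le\gamma r^2$. By \eqref{Lde} and \eqref{H}, the function
\[
v=r\partial_eu+rS|\nabla\phi|-H-\mu q
\]
satisfies $Lv\ge c_0/2$ and $v\ge-3\gamma r^2$ in $B$. For $y\in B_{r/2}(x_0)$, the function $v+\frac{c_0}{4n}|x-y|^2$ is then a weak supersolution of $L$ in $B$ and is nonnegative on $\partial B$. Hence $v(y)\ge0$. With \eqref{small} and \eqref{H} this gives
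\[
\tfrac\mu2\,q\le r|\nabla u|+C\eps\chi'(u/\eps)\le C\ell\quad\text{in }B_{r/2}(x_0).
\]

Finitely many of these smaller balls cover $Z(u_0)$, and $d$ is bounded below on their union. Outside the union, $|u_0|+|\nabla u_0|$ has a positive lower bound. For small $\delta$, so does $|\nabla u|$ on the remaining part of $E$, and there the claim follows from \eqref{qd}.
\end{proof}

We fix this $\delta$. Note that \eqref{small} holds whenever $0<\eps\le\delta$ and $\phi\in\U_\delta$.

\begin{lemma}\label{lip}
Let $\phi$ be Lipschitz, assume \eqref{small}, and put $\Lambda=1+\|\nabla\phi\|_\infty$. Then
\[
|D^2u|\le C\Lambda/d,\qquad\|\nabla S\zeta\|_\infty\le C\Lambda\|\zeta\|_\infty\quad\text{for all }\zeta\in L^\infty(\Omega).
\]
\end{lemma}
\begin{proof}
Fix $x\in\Omega$ and let $B=B_{d(x)/2}(x)$. For a unit vector $e\perp\nabla u(x)$, Lemma \ref{zero} and \eqref{Lde} give $|\nabla\partial_eu(x)|\le C\Lambda/d(x)$. The remaining entry of $D^2u(x)$ is controlled by $|\Delta u|\le C$.

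Let $\|\zeta\|_\infty\le1$, $p=S\zeta$ and $A=E\cap\{|\nabla u|\ge\eps\}$. For $x\in A$ put $e=\nabla u(x)/|\nabla u(x)|$ and $k=p(x)/|\nabla u(x)|$. Since $\ell\le C|\nabla u|$ on $A$, Lemma \ref{barrier} gives $|k|\le Cd(x)$. The function $w=p-k\partial_eu$ vanishes at $x$, and in $B$ it satisfies $|w|\le Cd(x)$ and $|Lw|\le C\Lambda$. By Lemma \ref{zero},
\[
|\nabla p(x)|\le|\nabla w(x)|+|k||D^2u(x)|\le C\Lambda\qquad(x\in A).
\]

On $\partial\Omega$ we have $|\nabla p|\le C$ by \eqref{qd}. On $E\setminus A$ we have $q\le C\eps$ and $V\le C/\eps$. Hence $|\Delta p|\le C$ in the open set $\Omega\setminus A$. Let $p_1$ be the Newtonian potential with $\Delta p_1=\chi_{\Omega\setminus A}\Delta p$, so that $p_1\in C^1$ and $|\nabla p_1|\le C$. The field $\nabla(p-p_1)$ is harmonic in $\Omega\setminus A$, continuous on $\overline\Omega$, and bounded by $C\Lambda$ on $A\cup\partial\Omega$. The maximum principle completes the proof.
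\end{proof}

Next we bound linearized states on the support of $V$. We divide by $q$, as is done with the landscape function in \cite{ADJMF}.

\begin{lemma}\label{trace}
Let $0<\eps\le\delta$, $\phi\in\U_\delta$, $h\in L^\infty(\Omega)$ and $\xi=Sh$. Then
\[
\int\frac{V\xi^2}{q}\le\|h\|_2^2,\qquad\int Vq|\nabla\xi|^2\le C\|h\|_2^2 .
\]
\end{lemma}
\begin{proof}
The function $\theta=\xi/q$ is bounded, lies in $W^{2,r}_{\rm loc}$ for every $r<\infty$, and satisfies
\begin{equation}\label{theta}
q\Delta\theta+2\nabla q\cdot\nabla\theta=\theta-h .
\end{equation}
Thus $y=q\theta^2$ tends to zero at $\partial\Omega$, and
\[
\Delta y=Vy+Q-h^2,\qquad Q=(\theta-h)^2+2q|\nabla\theta|^2 .
\]
Test with the compactly supported function $\min\{1,(y/t-1)^+\}$ and let $t\downarrow0$. The contribution of $\Delta y$ is nonpositive, and $Q=h^2$ a.e.\ on $\{y=0\}$. We obtain
\begin{equation}\label{energy}
\int Vq\theta^2+\int Q\le\|h\|_2^2,
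\end{equation}
which contains the first claim.

By Lemma \ref{lip}, $|\nabla q|\le C$. Let $w=(q-t)^+$, which has compact support. Integration by parts, after local smooth approximation of $\theta$, gives
\[
\int w^3|D^2\theta|^2=\int w^3(\Delta\theta)^2+3\int w^2\big(\Delta\theta\,\nabla\theta-D^2\theta\,\nabla\theta\big)\cdot\nabla w .
\]
By Young's inequality and \eqref{theta},
\[
\int w^3|D^2\theta|^2\le C\int\big(w^3(\Delta\theta)^2+w|\nabla\theta|^2\big)\le C\int Q .
\]
Since $Vq=1+\Delta q$, it follows that
\begin{align*}
\int Vq\,w^2|\nabla\theta|^2&=\int w^2|\nabla\theta|^2-\int\nabla q\cdot\nabla\big(w^2|\nabla\theta|^2\big)\\
&\le C\int\big(w|\nabla\theta|^2+w^3|D^2\theta|^2\big)\le C\int Q .
\end{align*}
Let $t\downarrow0$, and use $|\nabla\xi|^2\le2q^2|\nabla\theta|^2+C\theta^2$ together with \eqref{energy}.
\end{proof}

Although $\beta''$ has size $\eps^{-2}$, the second derivative of $T^\eps$ stays bounded.

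\begin{lemma}\label{second}
If $0<\eps\le\delta$ and $\phi\in\U_\delta$, then $\|D^2T^\eps(\phi)[h,h]\|_1\le C\|h\|_2^2$ for all $h\in L^\infty(\Omega)$.
\end{lemma}
\begin{proof}
Let $\xi=Sh$. By \eqref{deriv} and duality, we have to bound $\int\beta''(u)p\,\xi^2$ for $p=S\zeta$ with $\|\zeta\|_\infty\le1$. On the open set $\{\ell>0\}$, which contains $E$ by Lemma \ref{barrier}, write
\[
p=X\cdot\nabla u+Y,\qquad X=\frac{p\nabla u}{\ell^2},\qquad Y=\frac{p\,\eps^2\chi'(u/\eps)^2}{\ell^2}.
\]
On $E$, Lemmas \ref{barrier} and \ref{lip} give $|p|\le q\le Cd\,\ell$, $|\nabla p|\le C$ and $|D^2u|+|\nabla\ell|\le C/d$. Hence, on $E$,
\[
|X|\le C,\qquad|DX|\le\frac C\ell\le\frac Cq,\qquad|Y|\le C\eps\chi'(u/\eps).
\]
In particular $|\beta''(u)Y|\le CV$.

The field $VX\xi^2$, extended by zero outside $E$, is Lipschitz for fixed $\eps$ and vanishes on $\partial\Omega$. Since $\beta''(u)\nabla u=F\nabla(V/F)$, the divergence theorem gives
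\[
\int_E\beta''(u)(X\cdot\nabla u)\,\xi^2=-\int_E\frac VF\dv(FX\xi^2).
\]
Altogether,
\[
\Big|\int\beta''(u)p\,\xi^2\Big|\le C\int V\Big(\frac{\xi^2}q+|\xi||\nabla\xi|\Big)\le C\int V\Big(\frac{\xi^2}q+q|\nabla\xi|^2\Big),
\]
and Lemma \ref{trace} applies.
\end{proof}

So far we have assumed a Lipschitz bound on the control. We now show that stationary controls have one. Let $\Pi$ be the pointwise projection onto $[-f_-,f_+]$.

\begin{lemma}\label{apriori}
There is $\kappa_0>0$ with the following property. Let $0<\eps\le\delta$, $\psi_0\in\U_{\delta/2}$ and $\|\zeta\|_\infty\le\kappa_0$. If $\psi\in U_{ad}$ satisfies $\psi=\Pi(\psi_0-S^\eps_\psi\zeta)$, then $\psi=\psi_0-S^\eps_\psi\zeta$ and $S^\eps_\psi\zeta\in\U_{\delta/4}$.
\end{lemma}
\begin{proof}
Let $L,V,S,q$ refer to $\psi$, and put $p=S\zeta$. By \eqref{qd}, $\|p\|_\infty\le C\kappa_0\le\delta/4$ for small $\kappa_0$. So the projection is inactive, $\psi=\psi_0-p$ is Lipschitz, and $\|\psi\|_\infty\le\delta$. Applying $S$ to
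\[
L(p^2)=2p\zeta-Vp^2-2|\nabla p|^2
\]
gives $S(|\nabla p|^2)\le S(p\zeta)\le C\kappa_0^2q$. Since $2|\nabla p|\le\kappa_0+|\nabla p|^2/\kappa_0$, we get $S|\nabla p|\le C\kappa_0q$. Thus $S|\nabla\psi|\le\delta q$ for small $\kappa_0$, and Lemma \ref{lip} yields
\[
\|\nabla p\|_\infty\le C\kappa_0\big(2+\|\nabla p\|_\infty\big).
\]
The left side is finite, so it is at most $\delta/4$ when $\kappa_0$ is small.
\end{proof}

\subsection{Expansion of the control-to-state map}
We first identify the limit of the adjoint equation.

\begin{lemma}\label{limit}
Let $\phi\in\U_\delta$, $u=T(\phi)$ and $\zeta\in L^\infty(\Omega)$. There is exactly one Lipschitz function $p$ that vanishes on $\partial\Omega\cup Z(u)$ and satisfies
\begin{equation}\label{adj}
\int\nabla p\cdot\nabla\eta+\int_{\Gamma''(u)}\frac{f_++f_-}{|\nabla u|}\,p\,\eta\,d\mathcal H^{n-1}=\int\zeta\eta
\end{equation}
for all Lipschitz $\eta$ with compact support in $\Omega\setminus Z(u)$. We denote it by $S^0_\phi\zeta$. As $\eps\to0$, $S^\eps_\phi\zeta\to S^0_\phi\zeta$ uniformly.
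\end{lemma}
\begin{proof}
If $p$ is the difference of two solutions, testing with $(\pm p-t)^+$, $t>0$, shows that $p=0$.

Put $u_\eps=T^\eps(\phi)$ and $p_\eps=S^\eps_\phi\zeta$. By Lemma \ref{lip}, every sequence $\eps\to0$ has a subsequence along which $p_\eps$ converges to some $p$, uniformly and weakly-$*$ in $W^{1,\infty}$. If $x\in Z(u)\cap\Omega$, then $|u_\eps(x)|\le\eps$ and $\nabla u_\eps(x)\to0$ by Lemma \ref{basic}. So $p(x)=0$ by Lemma \ref{barrier}.

By a partition of unity, it suffices to check \eqref{adj} locally. On compact subsets of $\{u\ne0\}$, $\beta'(u_\eps)$ vanishes for small $\eps$. Near a point of $\Gamma''(u)$, choose coordinates with $\partial_nu>0$. Since $u_\eps\to u$ in $C^1$ and $\int_{\mathbb R}\chi'=1$, the substitution $t=u_\eps(x',x_n)/\eps$ gives
\[
\int\beta'(u_\eps)p_\eps\eta=\iint\chi'(t)\frac{Fp_\eps\eta}{\partial_nu_\eps}\,dt\,dx'
\longrightarrow\int_{\Gamma''(u)}\frac{Fp\,\eta}{|\nabla u|}\,d\mathcal H^{n-1}.
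\]
Hence $p$ solves \eqref{adj}. By uniqueness the whole family converges.
\end{proof}

In the next estimate the competing control $\psi$ need be neither small nor continuous. This is what leads to global optimality.

\begin{theorem}\label{expansion}
Assume \textup{(R)}. There is a constant $K$ such that
\[
\Big|\int\zeta\big(T^\eps(\psi)-T^\eps(\phi)\big)-\int(S^\eps_\phi\zeta)(\psi-\phi)\Big|\le K\|\zeta\|_\infty\|\psi-\phi\|_2^2
\]
for all $0\le\eps\le\delta$, $\phi\in\U_{\delta/4}$, $\psi\in U_{ad}$ and $\zeta\in L^\infty(\Omega)$.
\end{theorem}
\begin{proof}
Let $\eps>0$. For $\psi$ in the convex set $\U_\delta$, Taylor's formula and Lemma \ref{second} give the estimate with some constant $K_0$.

Choose $0<\kappa_1\le\min\{\kappa_0,1/(2K_0)\}$ so small that, by Lemma \ref{lip}, $p=S^\eps_\phi\zeta\in\U_{\delta/4}$ whenever $\|\zeta\|_\infty=\kappa_1$. For such $\zeta$ consider
\[
I(\psi)=\int\zeta\big(T^\eps(\psi)-T^\eps(\phi)\big)-\int p\,(\psi-\phi)+\tfrac12\|\psi-\phi\|_2^2 .
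\]
By Lemma \ref{basic}, $I$ has a minimizer $\bar\psi$ on $U_{ad}$. Its first-order condition is
\[
\bar\psi=\Pi\big(\phi+p-S^\eps_{\bar\psi}\zeta\big).
\]
Lemma \ref{apriori} shows that $\bar\psi\in\U_\delta$. Therefore $I(\bar\psi)\ge(\frac12-K_0\kappa_1)\|\bar\psi-\phi\|_2^2\ge0$, and so $I\ge0$ on all of $U_{ad}$. Applying this to $\pm\zeta$ and using homogeneity proves the claim with $K=1/(2\kappa_1)$. The case $\eps=0$ follows from Lemmas \ref{basic} and \ref{limit}.
\end{proof}

\subsection{Optimal pairs}
Put $\kappa_*=\min\{\kappa_0/2,1/(4K)\}$. When the residual is at most $\kappa_*\lambda$, local and global optimality coincide.

\begin{proposition}\label{criterion}
Assume \textup{(R)}. Let $0\le\eps\le\delta$, $\phi\in U_{ad}$, $u=T^\eps(\phi)$ and $\|u-z\|_\infty\le\kappa_*\lambda$. The following are equivalent:
\begin{itemize}
\item[(i)] $\phi$ is an $L^2$-local minimizer of $J^\eps$ on $U_{ad}$;
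\item[(ii)] $\phi\in\U_{\delta/4}$ and $\lambda\phi+S^\eps_\phi(u-z)=0$;
\item[(iii)] $J^\eps(\psi)\ge J^\eps(\phi)+\frac\lambda4\|\psi-\phi\|_2^2$ for all $\psi\in U_{ad}$.
\end{itemize}
For $\eps>0$ they are also equivalent to the first-order condition
\begin{equation}\label{foc}
\phi=\Pi\big(-\lambda^{-1}S^\eps_\phi(u-z)\big).
\end{equation}
\end{proposition}
\begin{proof}
Assume (ii). Expanding the squares and using Theorem \ref{expansion} with $\zeta=u-z$,
\begin{align*}
J^\eps(\psi)-J^\eps(\phi)&\ge\int(u-z)(T^\eps(\psi)-u)+\lambda\int\phi(\psi-\phi)+\tfrac\lambda2\|\psi-\phi\|_2^2\\
&\ge\big(\tfrac\lambda2-K\kappa_*\lambda\big)\|\psi-\phi\|_2^2 .
\end{align*}
This gives (iii), and (iii) implies (i). For $\eps>0$, (i) implies \eqref{foc}, which implies (ii) by Lemma \ref{apriori} with $\psi_0=0$.

It remains to deduce (ii) from (i) when $\eps=0$. We use Barbu's adapted penalization \cite{Ba}, with the penalty placed on the state. Suppose that $\phi$ minimizes $J$ on $W=\{\psi\in U_{ad}:\|\psi-\phi\|_2\le\rho\}$. Let $\psi_\eps$ minimize $J^\eps(\psi)+\frac12\|T^\eps(\psi)-u\|_2^2$ on $W$, and let $\psi_\eps\rightharpoonup\bar\psi$ along a sequence $\eps\to0$. Comparison with $\phi$ and Lemma \ref{basic} give
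\[
J(\bar\psi)+\tfrac12\|T(\bar\psi)-u\|_2^2+\tfrac\lambda2\limsup\|\psi_\eps-\bar\psi\|_2^2\le J(\phi)\le J(\bar\psi).
\]
So $\psi_\eps\to\bar\psi$ strongly, $T(\bar\psi)=u$ and $\|\bar\psi\|_2=\|\phi\|_2$. For fixed $u$, equation \eqref{state} is affine in the control. Hence $(\phi+\bar\psi)/2\in W$ also has the state $u$, and strict convexity of the norm forces $\bar\psi=\phi$.

The ball constraint is therefore eventually inactive, and
\[
\psi_\eps=\Pi\big(-S^\eps_{\psi_\eps}\zeta_\eps\big),\qquad\zeta_\eps=\lambda^{-1}\big(2T^\eps(\psi_\eps)-u-z\big).
\]
Since $\zeta_\eps\to(u-z)/\lambda$ uniformly, Lemma \ref{apriori} gives $\psi_\eps\in\U_{\delta/4}$ for small $\eps$. Thus $\phi\in\U_{\delta/4}$. For $h\in L^\infty$ and small $|t|$, the control $\phi+th$ is admissible, and Theorem \ref{expansion} gives
\[
J(\phi+th)-J(\phi)=t\int\big(\lambda\phi+S^0_\phi(u-z)\big)h+O(t^2).
\]
Local minimality now yields (ii).
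\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \textup{(R)}. There are positive constants $\kappa,\lambda_0,C$, depending only on $\Omega,f_\pm,g,\chi$, such that the following holds whenever $\lambda>0$ and
\begin{equation}\label{range}
\|z-u_0\|_\infty\le\kappa\min\{\lambda,\lambda^{1+n/2}\},\qquad0\le\eps\le\kappa\min\{1,\lambda^{1+n/2}\}.
\end{equation}
\begin{itemize}
\item[(a)] Problem $(P^\eps)$ has exactly one optimal pair $(\phi^\eps,u^\eps)$, written $(\phi^*,u^*)$ for $\eps=0$, and
\[
J^\eps(\psi)\ge J^\eps(\phi^\eps)+\tfrac\lambda4\|\psi-\phi^\eps\|_2^2\quad\text{for all }\psi\in U_{ad}.
\]
\item[(b)] We have $\phi^\eps\in\U_{\delta/4}$ and $\lambda\phi^\eps+S^\eps_{\phi^\eps}(u^\eps-z)=0$. In particular, $p=-\lambda\phi^*$ vanishes on $\partial\Omega\cup Z(u^*)$ and solves \eqref{adj} with $u=u^*$ and $\zeta=u^*-z$.
\item[(c)] $\|\phi^\eps-\phi^*\|_2+\|u^\eps-u^*\|_{H^1}\le C\sqrt\eps$.
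\item[(d)] If $\lambda\ge\lambda_0$, then $\phi^\eps$ is the only local minimizer of $J^\eps$ on $U_{ad}$, and the only control in $\U_{\delta/4}$ that solves the equation in \textup{(b)}. If also $\eps>0$, it is the only solution of \eqref{foc} in $U_{ad}$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\kappa\le\min\{\delta,\kappa_*/2\}$, and let $(\phi,u)$ be any optimal pair of $(P^\eps)$. From $J^\eps(\phi)\le J^\eps(0)$ we get $\|u-z\|_2\le\|T^\eps(0)-z\|_2$. Hence
\[
\|u-u_0\|_2\le C\big(\|z-u_0\|_\infty+\eps\big)\le C\kappa\lambda^{1+n/2}.
\]
The function $u-u_0$, extended by zero, has Lipschitz constant at most $C$. Its modulus is thus at least half its maximum on a ball of radius $\|u-u_0\|_\infty/(2C)$. Therefore
\[
\|u-u_0\|_\infty\le C\|u-u_0\|_2^{2/(n+2)}\le C\kappa^{2/(n+2)}\lambda .
\]
For small $\kappa$ we conclude that $\|u-z\|_\infty\le\kappa_*\lambda$. Proposition \ref{criterion} gives (a) and (b).

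The step from quadratic growth to a rate is the usual one; compare \cite{MW}. For $\psi\in\{\phi^*,\phi^\eps\}$, Lemma \ref{basic}, the residual bound and $\eps\le\kappa\lambda$ give
\[
|J^\eps(\psi)-J(\psi)|\le|\Omega|\,\eps\,(\kappa_*\lambda+\eps)\le C\lambda\eps .
\]
Adding the growth inequalities for $J$ and $J^\eps$, we obtain
\[
\tfrac\lambda2\|\phi^\eps-\phi^*\|_2^2\le J(\phi^\eps)-J^\eps(\phi^\eps)+J^\eps(\phi^*)-J(\phi^*)\le C\lambda\eps .
\]
The bound for the states follows from Lemma \ref{basic}. This proves (c).

Finally, every $\psi\in U_{ad}$ satisfies $\|T^\eps(\psi)-z\|_\infty\le C+\kappa\lambda$. This is at most $\kappa_*\lambda$ for $\lambda\ge\lambda_0=2C/\kappa_*$. Proposition \ref{criterion} then applies to every admissible control, which proves (d).
\end{proof}

Together with Proposition \ref{generic}, this gives a statement with no hypothesis on the free boundary.

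\begin{corollary}
Let $2\le n\le4$, let $f_\pm$ be constant and let $g\in C^\infty(\overline\Omega)$. For almost every $t\in\mathbb R$ there is $C_t$ such that, for the boundary datum $g+t$, conclusions \textup{(a)--(d)} hold whenever $z\in L^\infty(\Omega)$, $\lambda\ge C_t(1+\|z\|_\infty)$ and $0\le\eps\le1/C_t$.
\end{corollary}

The exponent in (c) is attained at a branch point.

\begin{proposition}\label{sharp}
Let $\Omega=(-1,1)$, $f_\pm=1$ and $g=u_0=\frac12x|x|$, so that \textup{(R)} holds. For each $\lambda>0$ there is a target satisfying \eqref{range} for which
\[
\liminf_{\eps\to0}\eps^{-1/2}\|\phi^\eps-\phi^*\|_2>0 .
\]
\end{proposition}
\begin{proof}
Choose an odd $\varphi\in C_c^\infty(-1,1)$ with $\varphi(x)=x$ near $0$ and $\int_0^1(1-x)\varphi\,dx=0$. For small $a>0$ put $\phi=a\varphi$. Let $u$ be the odd function with $u''=1-\phi$ on $(0,1)$ and $u(0)=u'(0)=0$. Then $u(1)=\frac12$ and $u\ge x^2/4$ on $(0,1)$, so $u=T(\phi)$. Put $z=u-\lambda\phi''$. Then $S^0_\phi(u-z)=-\lambda\phi$. For small $a$, the target satisfies \eqref{range}, and Proposition \ref{criterion} gives $\phi^*=\phi$.

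By uniqueness, $\phi^\eps$ and $u^\eps$ are odd. So $h=\phi^\eps-\phi$ and $w=u^\eps-u$ vanish at $0$ and $1$. With $V=\beta'(u^\eps)$, they satisfy on $(0,1)$
\begin{equation}\label{ode}
h''=V\phi^\eps+w/\lambda,\qquad w''=\beta(u^\eps)-1-h .
\end{equation}
Suppose that $\|h\|_2=o(\sqrt\eps)$ along a sequence $\eps\to0$. Lemma \ref{basic} and the embedding $H^1\subset L^\infty$ give $\|w\|_\infty\le\eps+C\|h\|_2=o(\sqrt\eps)$. Since $w''\le-h$, we have $w\ge-x\|h\|_1\ge-x\sqrt\eps$. Hence $u^\eps>\eps$ on $[5\sqrt\eps,1]$, where consequently $V=0$ and $\beta(u^\eps)=1$. By \eqref{ode}, $|w'|\le\int_0^1|w''|\le C\sqrt\eps$. On $[5\sqrt\eps,1]$ we have $h''\to0$ uniformly and $h\to0$ in $L^2$, so $h'(5\sqrt\eps)\to0$.

On $[0,5]$, the functions $U_\eps(y)=u^\eps(\sqrt\eps y)/\eps$ and $\Phi_\eps(y)=\phi^\eps(\sqrt\eps y)/\sqrt\eps$ are uniformly Lipschitz and vanish at $0$. By \eqref{ode}, $\Phi_\eps''=2\chi'(U_\eps)\Phi_\eps+o(1)$ uniformly. Along a subsequence, $U_\eps\to U$ uniformly and $\Phi_\eps\to\Phi$ in $C^1$, where
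\[
\Phi''=2\chi'(U)\Phi,\qquad\Phi(0)=U(0)=0,\qquad\Phi'(5)=a .
\]
As $\chi'\ge0$, this forces $\Phi'(0)>0$ and $\Phi>0$ on $(0,5]$. Now multiply the first equation in \eqref{ode} by $\varphi$ and integrate by parts over $(0,1)$:
\[
\sqrt\eps\int_0^52\chi'(U_\eps)\Phi_\eps\,y\,dy=\int_0^1\Big(h\varphi''-\frac{w\varphi}\lambda\Big)dx=o(\sqrt\eps).
\]
The integral on the left has a positive limit, because $\chi'(U(0))>0$. This is a contradiction.
\end{proof}

\section{Conclusion}

For sign-changing boundary data satisfying (R) and for $\lambda\ge1$, Theorems \ref{far} and \ref{main} show that the largest $L^\infty$-ball of targets around $u_0$ on which $(P)$ is uniquely solvable has radius comparable to $\lambda$. In the range \eqref{range}, the convergence along subsequences in \cite{BK} becomes convergence of the whole family at the rate $\sqrt\eps$, and a one-dimensional branch point attains this rate.

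Theorem \ref{near} shows that (R) cannot be omitted, but we do not claim that every singular point destroys uniqueness. We also leave open whether the power $\lambda^{1+n/2}$ is needed for small $\lambda$, and what happens for unbounded targets.

\end{document}
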